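\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\cA}{\mathcal{A}}
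\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{On the existence of a quantum mutual information in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In this work, we determine when the quantum mutual information extends from bipartite states to finite-dimensional quantum processes $(\rho,\cE)$. We ask two things of an extension: that it obey data processing, and that it equal the usual mutual information whenever the state over time of the process is positive. Among state over time functions that are hermitian, classically reducible, continuous, and compatible with post-processing and changes of basis, we prove that an extension exists precisely for the Leifer--Spekkens function and its local unitary rotations. In particular, there is none for pseudo-density matrices. For the Leifer--Spekkens function we give an explicit extension. It lies between $0$ and the logarithm of the smaller dimension, and its supremum over inputs is a single-letter strong converse bound on the classical capacity. On the identity channel it equals the R\'enyi entropy of order $1/2$, and no extension is smaller there by more than $O(\log\log d)$ in dimension $d$. Finally, we drop data processing and show that no function of the non-zero eigenvalues of a pseudo-density matrix is, in all dimensions, both subadditive and equal to the von~Neumann entropy on identity processes.
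\end{abstract}

\section{Introduction}

Shannon's mutual information is given by one formula whether two random variables sit side by side or occur one after the other. Read in time, it has two basic properties. Along a Markov chain $X\to Y\to Z$ it obeys the data processing inequality
\[
I(X:Z)\le\min\big\{I(X:Y),\,I(Y:Z)\big\},
\]
and for noiseless evolution it returns the entropy, $I(X:X)=H(X)$. The quantum mutual information
\[
\MI(\rho_{\cA\cB})=S(\rho_\cA)+S(\rho_\cB)-S(\rho_{\cA\cB}),
\]
on the other hand, needs a joint density matrix, and the input and output of a quantum channel do not come with one.

In Ref.~\cite{FP}, Fullwood and Parzygnat proposed to close this gap with states over time. A state over time function $\psi$ assigns to a state $\rho$ and a channel $\cE$ an operator $\psi(\rho,\cE)$ with marginals $\rho$ and $\cE(\rho)$. The two leading examples are the symmetric bloom $\psi_S$, which extends the pseudo-density matrix of Ref.~\cite{FJV} to all dimensions, and the function $\psi_\LS$ of Leifer and Spekkens~\cite{LS}. Both give hermitian operators that may have negative eigenvalues. Fullwood and Parzygnat evaluated the functional
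\begin{equation}\label{eq:FP}
S(X)=-\tr\big(X\log|X|\big)
\end{equation}
on these operators, and showed that the resulting mutual information of $(\rho,\id)$ is $S(\rho)$. For $\psi_S$ they conjectured that it is non-negative, suggested an upper bound logarithmic in the dimension, and asked about the associated channel capacity.

Much of the later work has kept the formula \eqref{eq:FP}. Its mutual information was developed in Ref.~\cite{FWPV}, where it was noted that local operations can increase it. Fullwood and Yang derived \eqref{eq:FP} from unitary invariance and a strong form of additivity, and proved non-negativity for qubit inputs~\cite{FY} (see Ref.~\cite{F26} for a non-hermitian extension). Other proposals use the singular values of a state over time~\cite{JX}, or optimize a relative entropy over couplings to an ancilla, which can give an infinite value~\cite{GQY}. Here we fix no formula, and ask whether a mutual information in time can exist at all. We look for a function $I(\rho,\cE)$ with the following two properties.
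\begin{align*}
\text{\underline{Data processing}:}&\quad I(\rho,\cF\circ\cE)\le\min\big\{I(\rho,\cE),\,I(\cE(\rho),\cF)\big\}.\\
\text{\underline{Consistency}:}&\quad I(\rho,\cE)=\MI\big(\psi(\rho,\cE)\big)\ \text{ whenever }\psi(\rho,\cE)\ge0.
\end{align*}
Consistency says that correlations which can be realized both in space and in time have one mutual information. It is built into the measures of Refs.~\cite{FP,FWPV}, and the processes it concerns are studied in Refs.~\cite{SNREG,TBP}.

Our first result is that these two requirements determine the state over time. We consider all $\psi$ that are hermitian, classically reducible, continuous, and compatible with post-processing and changes of basis. For such $\psi$, a function $I$ exists if and only if $\psi$ equals $\psi_\LS$ up to a unitary on the input that commutes with $\rho$ (cf.\ Theorem~\ref{thm:rigid}). Thus no formula gives pseudo-density matrices a consistent mutual information obeying data processing. The known uniqueness theorems for states over time assume linearity in $\rho$ and select the symmetric bloom~\cite{LN,PFBC}. Data processing selects the other leading candidate, for which a characterization (by different axioms) was asked for in \cite[Remark~3.23]{FP}.

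For $\psi_\LS$ we construct an explicit solution $I_\star$. It is invariant under Bayesian inversion, vanishes only on uncorrelated processes, and satisfies
\[
0\le I_\star(\rho,\cE)\le\log\min\{d_\cA,d_\cB\},
\]
where $d_\cA$ and $d_\cB$ are the input and output dimensions (cf.\ Theorem~\ref{thm:exist}). Its supremum over $\rho$ is a single-letter strong converse bound on the classical capacity of $\cE$ (cf.\ Theorem~\ref{thm:capacity}). It departs from classical expectations on noiseless evolution, where
\[
I_\star(\rho,\id)=S_{1/2}(\rho):=2\log\tr\sqrt\rho .
\]
This R\'enyi entropy is forced. Every solution has $I(\rho,\id)\ge S_{1/2}(\rho)-O(\log\log d)$ in dimension $d$, even if consistency is demanded only for maximally mixed inputs, where all classically reducible state over time functions agree (cf.\ Theorem~\ref{thm:half}). The normalization $I(\rho,\id)=S(\rho)$, which motivated \eqref{eq:FP}, is therefore incompatible with data processing and consistency.

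One could instead give up data processing, and look only for a subadditive entropy computed from the non-zero eigenvalues of the state over time. We show that for the symmetric bloom no such entropy equals $S(\rho)$ on all identity processes. In particular, \eqref{eq:FP} fails to be subadditive in large dimension, and no other spectral formula can take its place. We also find the largest subadditive spectral entropy that increases by $\log N$ when a maximally mixed $N$-level system is appended (cf.\ Theorem~\ref{thm:spectral}).

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:rigid} contains the characterization of $\psi_\LS$, and Section~\ref{sec:half} the lower bound for identity processes. In Section~\ref{sec:exist} we construct $I_\star$, and in Section~\ref{sec:capacity} we study its capacity. Spectral entropies are treated in Section~\ref{sec:spectral}, and Section~\ref{sec:conclusion} lists what remains open. The constructions that use representation theory are collected in Appendix~\ref{app}.

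\section{Preliminaries}\label{sec:prelim}

This section sets up states over time, following Ref.~\cite{FP}, and states our axioms. All systems are matrix algebras $\M_d$, with matrix units $E_{ij}=\ket i\bra j$ and maximally mixed state $\pi_d=\one/d$. Logarithms are natural. A state is \define{faithful} if it is positive definite, and a \define{quasi-state} is a hermitian matrix of unit trace. We write $\Ad_W(Z)=WZW^\dag$, and $\cE^*$ for the Hilbert--Schmidt adjoint of $\cE$.

\begin{definition}
A \define{process} is a pair $(\rho,\cE)$ of a state $\rho\in\M_d$ and a channel (a completely positive trace-preserving map) $\cE:\M_d\to\M_n$. The \define{channel state} of $\cE$ is
\[
\J[\cE]=\sum_{i,j}E_{ij}\otimes\cE(E_{ji})=\sum_{a,b}\cE^*(E_{ab})\otimes E_{ba}.
\]
\end{definition}

The Choi matrix of $\cE$ is the partial transpose of $\J[\cE]$. We will use the identities
\begin{gather}
\tr\big(\J[\cE](A\otimes B)\big)=\tr\big(\cE(A)B\big),\label{eq:pair}\\
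\J[\cF\circ\cE]=(\id\otimes\cF)\big(\J[\cE]\big)=(\cE^*\otimes\id)\big(\J[\cF]\big).\label{eq:comp}
\end{gather}

\begin{definition}\label{def:regular}
A \define{state over time function} $\psi$ assigns to each process an element $\psi(\rho,\cE)\in\M_d\otimes\M_n$ with marginals $\rho$ and $\cE(\rho)$. We call $\psi$ \define{regular} if it is
\begin{itemize}
\item \define{hermitian}: $\psi(\rho,\cE)^\dag=\psi(\rho,\cE)$;
\item \define{classically reducible}: $\psi(\rho,\cE)=(\rho\otimes\one)\J[\cE]$ whenever these two factors commute;
\item \define{natural}: $\psi(\rho,\cE)=(\id\otimes\cE)\big(\psi(\rho,\id)\big)$;
\item \define{covariant}: $\psi(\Ad_U(\rho),\id)=\Ad_{U\otimes U}\big(\psi(\rho,\id)\big)$ for all unitaries $U$;
\item \define{continuous} in $\rho$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:blooms}
For $p\in[0,1]$, the \define{symmetric $p$-bloom} of Ref.~\cite{FP} is the hermitian part of $(\rho^p\otimes\one)\J[\cE](\rho^{1-p}\otimes\one)$, with $\rho^0=\one$. It is regular. The cases $p=1$ and $p=1/2$ are
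\[
\psi_S(\rho,\cE)=\tfrac12\big\{\rho\otimes\one,\J[\cE]\big\}
\quad\text{and}\quad
\psi_\LS(\rho,\cE)=(\sqrt\rho\otimes\one)\J[\cE](\sqrt\rho\otimes\one).
\]
The rotated functions $(\rho^{1/2+it}\otimes\one)\J[\cE](\rho^{1/2-it}\otimes\one)$ of Ref.~\cite{PF} are regular as well.
\end{example}

\begin{lemma}\label{lem:schur}
Let $\psi$ be regular and let $\rho=\diag(\lambda_1,\dots,\lambda_d)$. Then there is a hermitian matrix $(c_{ij})$ such that, for every channel $\cE$,
\[
\psi(\rho,\cE)=(\Theta_\rho\otimes\id)\big(\J[\cE]\big),\qquad\text{where}\quad\Theta_\rho(E_{ij})=c_{ij}E_{ij}.
\]
Moreover, if $\lambda_j=\lambda_k$, then $c_{jk}=\lambda_j$ and $c_{ij}=c_{ik}$ for all $i$.
\end{lemma}

\begin{proof}
Define the linear map $\Theta_\rho$ by $\psi(\rho,\id)=\sum_{i,j}\Theta_\rho(E_{ij})\otimes E_{ji}$. Naturality gives the formula for $\psi(\rho,\cE)$. Since $\J[\id]=\SWAP$ commutes with $U\otimes U$, covariance shows that $\Theta_\rho$ commutes with $\Ad_U$ whenever $U$ commutes with $\rho$. Taking $U$ diagonal gives $\Theta_\rho(E_{ij})=c_{ij}E_{ij}$ for $i\ne j$.

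If $0\le A\le\one$ commutes with $\rho$, then classical reducibility for the measurement with channel state $A\otimes E_{11}+(\one-A)\otimes E_{22}$ gives $\Theta_\rho(A)=\rho A$. By linearity this holds on the whole commutant of $\rho$, so $\Theta_\rho(E_{jk})=\lambda_jE_{jk}$ whenever $\lambda_j=\lambda_k$. In that case, taking for $U$ the transposition of $j$ and $k$ gives $c_{ij}=c_{ik}$ for the remaining indices $i$. Hermiticity of $\psi$ gives $c_{ji}=\overline{c_{ij}}$.
\end{proof}

\begin{definition}\label{def:MI}
A real-valued function $I$ on processes obeys \define{data processing} if
\[
I(\rho,\cF\circ\cE)\le\min\big\{I(\rho,\cE),\,I(\cE(\rho),\cF)\big\}
\]
for all states $\rho$ and composable channels $\cE$ and $\cF$. It is a \define{mutual information in time} for $\psi$ if, in addition, $I(\rho,\cE)=\MI(\psi(\rho,\cE))$ whenever $\psi(\rho,\cE)\ge0$.
\end{definition}

\section{A characterization of the Leifer--Spekkens state over time}\label{sec:rigid}

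In this section we find which regular state over time functions are compatible with Definition~\ref{def:MI}.

\begin{theorem}\label{thm:rigid}
A regular state over time function $\psi$ admits a mutual information in time if and only if for every state $\rho$ there is a unitary $U_\rho$ commuting with $\rho$ such that
\begin{equation}\label{eq:rigid}
\psi(\rho,\cE)=\Ad_{U_\rho\otimes\one}\big(\psi_\LS(\rho,\cE)\big)\qquad\text{for all channels }\cE.
\end{equation}
In particular, the symmetric $p$-bloom admits one if and only if $p=1/2$.
\end{theorem}

The rotated functions of Example~\ref{ex:blooms} show that $U_\rho$ cannot be omitted. To prove the theorem we pass from an entropy inequality to an inequality between quadratic forms, as in Petz's work on monotone metrics~\cite{Petz}. We do so by coupling the input weakly to a rare output level. As that level becomes rarer, the logarithms drop out of the inequality.

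\begin{lemma}[The probe lemma]\label{lem:probe}
Suppose that a regular $\psi$ admits a mutual information in time. Let $\rho$ and $\rho'=\cE(\rho)$ be faithful diagonal states, and let $\cF$ be a channel into $\M_n$ with positive definite Choi matrix. Assume that
\[
X=\psi(\rho,\cF\circ\cE)\quad\text{and}\quad X'=\psi(\rho',\cF)
\]
are positive definite and that $\MI(X)=\MI(X')$. Given matrices $A_1,\dots,A_n$ with $\tr(\rho'A_a)=0$, form the rectangular matrices
\[
B=\sum_{a=1}^n\Theta_\rho\big(\cE^*(A_a)\big)\otimes\ket a
\quad\text{and}\quad
B'=\sum_{a=1}^n\Theta_{\rho'}(A_a)\otimes\ket a .
\]
Then $\tr(B^\dag X^{-1}B)\le\tr(B'^\dag X'^{-1}B')$.
\end{lemma}

\begin{proof}
Adjoin a level $\ket0$ to the output, and for $s\in(0,1)$ and real $\epsilon$ set
\[
\cF_{s,\epsilon}(Z)=(1-s)\cF(Z)+s\tr(Z)E_{00}+\epsilon\sum_{a=1}^n\Big(\tr(A_aZ)E_{a0}+\tr(A_a^\dag Z)E_{0a}\Big).
\]
This map preserves traces and adjoints, and its Choi matrix is positive definite at $\epsilon=0$. So for fixed $s$ it is a channel when $\epsilon$ is small. By Lemma~\ref{lem:schur},
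\[
\psi(\rho',\cF_{s,\epsilon})=\begin{pmatrix}(1-s)X'&\epsilon B'\\ \epsilon B'^\dag&s\rho'\end{pmatrix},
\qquad
\psi(\rho,\cF_{s,\epsilon}\circ\cE)=\begin{pmatrix}(1-s)X&\epsilon B\\ \epsilon B^\dag&s\rho\end{pmatrix}.
\]
Both matrices are positive for small $\epsilon$. Their marginals do not depend on $\epsilon$, because $\tr(\rho'A_a)=0$. At $\epsilon=0$ their mutual informations are $(1-s)\MI(X')$ and $(1-s)\MI(X)$, which are equal.

Let $\ell(x,y)=(\log x-\log y)/(x-y)$, with $\ell(x,x)=1/x$. If $Y>0$ has eigenvalues $y_\mu$, and a hermitian $H$ has zero diagonal in the corresponding eigenbasis, then
\[
S(Y+\epsilon H)=S(Y)-\frac{\epsilon^2}2\sum_{\mu,\nu}|H_{\mu\nu}|^2\ell(y_\mu,y_\nu)+O(\epsilon^3).
\]
Writing $X=\sum_\mu x_\mu\ket{\xi_\mu}\bra{\xi_\mu}$ and $\rho=\diag(\lambda_l)$, we obtain
\[
\MI\big(\psi(\rho,\cF_{s,\epsilon}\circ\cE)\big)=(1-s)\MI(X)+\epsilon^2Q(s)+O(\epsilon^3),
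\]
where
\[
Q(s)=\sum_{\mu,l}\big|\bra{\xi_\mu}B\ket l\big|^2\,\ell\big((1-s)x_\mu,\,s\lambda_l\big).
\]
The same expansion holds for $\psi(\rho',\cF_{s,\epsilon})$ with primed quantities. Data processing and consistency therefore give $Q(s)\le Q'(s)$ for every $s$. As $s\to0$ we have $\ell((1-s)x,s\lambda)/\log(1/s)\to1/x$. Hence $Q(s)/\log(1/s)\to\tr(B^\dag X^{-1}B)$, and likewise for $Q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Local unitaries preserve positivity and $\MI$. So if \eqref{eq:rigid} holds, the function $I_\star$ of Theorem~\ref{thm:exist}, whose construction does not use this section, is a mutual information in time for $\psi$.

Conversely, suppose that $\psi$ admits one. Let $\rho=\diag(\lambda_1,\dots,\lambda_d)$ be faithful. Given indices with $\lambda_j<\lambda_k$, put $t=\lambda_j/\lambda_k$, and define channels $\cD:\M_d\to\M_{d+1}$ and $\cM:\M_{d+1}\to\M_d$ by the Kraus operators
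\begin{align*}
\cD:&\quad \sqrt t\,\ket k\bra k+\sum_{l\le d,\ l\ne k}\ket l\bra l\quad\text{and}\quad\sqrt{1-t}\,\ket{d+1}\bra k,\\
\cM:&\quad \sum_{l\le d}\ket l\bra l\quad\text{and}\quad\ket k\bra{d+1}.
\end{align*}
The state $\rho'=\cD(\rho)$ is faithful and diagonal, it has $\lambda'_j=\lambda'_k=\lambda_j$, and $\cM(\rho')=\rho$. For distinct $a,b\le d$ we have $\cM^*(E_{ab})=E_{ab}$, while $\cD^*(E_{ab})$ is $\sqrt tE_{ab}$ if $k\in\{a,b\}$ and $E_{ab}$ otherwise. Let $c$ and $c'$ be the matrices of Lemma~\ref{lem:schur} for $\rho$ and $\rho'$, so that $c'_{jk}=\lambda_j$.

\smallskip\noindent
\underline{The moduli}: Apply Lemma~\ref{lem:probe} with $n=1$ and $\cF=\tr$, so that both mutual informations vanish. With the channel $\cD$ and $A_1=E_{jk}$, and then with the channel $\cM$ (from $\rho'$ to $\rho$) and $A_1=E_{kj}$, we get
\begin{equation}\label{eq:two}
\frac{t|c_{jk}|^2}{\lambda_j}\le\lambda_j
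\qquad\text{and}\qquad
\lambda_j\le\frac{|c_{jk}|^2}{\lambda_k}.
\end{equation}
Hence $|c_{jk}|^2=\lambda_j\lambda_k$. This also holds when $\lambda_j=\lambda_k$. So for every faithful diagonal state we may write $c_{ab}=\sqrt{\lambda_a\lambda_b}\,u_{ab}$ with $|u_{ab}|=1$.

\smallskip\noindent
\underline{The phases}: We claim that $h=u_{ij}u_{jk}u_{ki}$ equals $1$ for all $i,j,k$. The claim is symmetric in the three indices, and it follows from Lemma~\ref{lem:schur} if two of the three eigenvalues coincide. So assume that they are distinct, with $\lambda_j<\lambda_k$, and take $\cD$ and $\rho'$ as above. The corresponding product $h'$ for $\rho'$ is $1$, since $\lambda_j'=\lambda_k'$. Define $\cF:\M_{d+1}\to\M_2$ by
\[
\J[\cF]=\tfrac12\one\otimes\one+\tfrac14\big(E_{ij}\otimes E_{12}+E_{ji}\otimes E_{21}\big).
\]
This is a channel with positive definite Choi matrix, and by \eqref{eq:comp} the same formula gives $\J[\cF\circ\cD]$. The operator $X=\psi(\rho,\cF\circ\cD)$ has marginals $\rho$ and $\pi_2$. It differs from $\rho\otimes\pi_2$ only on the span of $\ket{i,1}$ and $\ket{j,2}$, where it equals
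\[
\frac12\begin{pmatrix}\lambda_i&\frac12\sqrt{\lambda_i\lambda_j}\,u_{ij}\\[2pt] \frac12\sqrt{\lambda_i\lambda_j}\,\overline{u_{ij}}&\lambda_j\end{pmatrix}.
\]
Thus $X>0$, and $\MI(X)=S(\rho\otimes\pi_2)-S(X)$ depends only on $\lambda_i$ and $\lambda_j$. The same description applies to $X'=\psi(\rho',\cF)$, so $X'>0$ and $\MI(X)=\MI(X')$.

Now apply Lemma~\ref{lem:probe} with $A_1=E_{ik}$ and $A_2=E_{jk}$. Since $t\lambda_k=\lambda_j$, we have
\[
B=\sqrt{\lambda_j}\Big(\sqrt{\lambda_i}\,u_{ik}\ket{i,1}+\sqrt{\lambda_j}\,u_{jk}\ket{j,2}\Big)\bra k,
\]
and $B'$ is given by the same expression with $u'$ in place of $u$. Inverting the $2\times2$ block yields
\[
\tfrac83\lambda_j\big(2-\operatorname{Re}h\big)\le\tfrac83\lambda_j\big(2-\operatorname{Re}h'\big).
\]
So $\operatorname{Re}h\ge1$, and $h=1$ as claimed.

\smallskip
It follows that $u_{ij}=u_{i1}\overline{u_{j1}}$, which is \eqref{eq:rigid} with $U_\rho=\diag(u_{11},\dots,u_{d1})$. Covariance extends this to all faithful states. For a general $\rho$, choose faithful states $\rho_n\to\rho$ and let $U_\rho$ be a limit point of the $U_{\rho_n}$. This is the only use of continuity. Finally, the symmetric $p$-bloom has $c_{ij}=\frac12(\lambda_i^p\lambda_j^{1-p}+\lambda_i^{1-p}\lambda_j^p)$, which exceeds $\sqrt{\lambda_i\lambda_j}$ when $p\ne1/2$ and $0<\lambda_i<\lambda_j$.
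\end{proof}

\begin{remark}[The size of the violation]
The proof evaluates $I$ only where the state over time is positive, so it does not matter how negative eigenvalues are treated. For $\psi_S$, the first inequality in \eqref{eq:two} fails by the factor $(\lambda_j+\lambda_k)^2/(4\lambda_j\lambda_k)$. Thus the ordinary mutual information of positive pseudo-density matrices violates data processing by arbitrarily large factors, already for chains $\M_2\to\M_3\to\M_2$.
\end{remark}

\section{Noiseless evolution}\label{sec:half}

Classically, a process that passes through a variable $Y$ has mutual information at most $H(Y)$. In this section we show that a process with a positive state over time can pass through a state $\tau$ and still have mutual information close to $S_{1/2}(\tau)$. Recall that $S_{1/2}(\tau)\ge S(\tau)$, with equality only when the non-zero eigenvalues of $\tau$ are all equal. We put
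\[
\Delta_d=\log\Big(\tfrac32(3+2\log d)^2\Big).
\]

\begin{theorem}\label{thm:half}
Suppose that $I$ obeys data processing, and that $I(\pi_M,\cN)=\MI(\J[\cN]/M)$ for every $M$ and every channel $\cN$ on $\M_M$ with $\J[\cN]\ge0$. Then
\[
I(\tau,\id)\ge S_{1/2}(\tau)-\Delta_d\qquad\text{for every state }\tau\in\M_d.
\]
In particular, $I(\tau,\id)=S(\tau)$ cannot hold for all states $\tau$ in all dimensions.
\end{theorem}

The hypothesis holds for any mutual information in time for a classically reducible $\psi$. The theorem rests on the following construction.

\begin{proposition}\label{prop:through}
For every state $\tau\in\M_d$ there are an integer $M$ and channels $\cE$, $\cF$ such that
\[
\cE(\pi_M)=\tau,\qquad\J[\cF\circ\cE]\ge0,\qquad\MI\big(\J[\cF\circ\cE]/M\big)\ge S_{1/2}(\tau)-\Delta_d.
\]
\end{proposition}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\tau$, and let $K$ be the largest of $1$ and the numbers $m^2\lambda_{2m}$ with $1\le m\le d/2$. Then $\lambda_1\le K$ and $\lambda_{2m+1}\le\lambda_{2m}\le K/m^2$, so that
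\[
\tr\sqrt\tau\le\sqrt K\Big(1+2\sum_{m\le d/2}\frac1m\Big)\le\sqrt K\,(3+2\log d).
\]
It therefore suffices to reach mutual information $\log(2K/3)$. If $K=1$, take $M=1$, let $\cE$ prepare $\tau$, and let $\cF=\tr$.

Otherwise $K=m^2\lambda_{2m}>1$ for some $m$. Put $k=\lfloor K\rfloor$ and $\gamma=k/(m+k)$. Since $\lambda_{2m}\le1/(2m)$, we have $1\le k\le m/2$. Let $V:\CC^m\to\CC^d$ be an isometry onto the span of the eigenvectors numbered $m+1,\dots,2m$. Because $\gamma/m\le k/m^2\le\lambda_{2m}$ and $\lambda_{m+1}<1/m$, the matrices
\[
\nu=\tau-\frac\gamma mVV^\dag\qquad\text{and}\qquad\zeta=\pi_m-V^\dag\tau V
\]
are positive. Their traces are $\tr\nu=1-\gamma$ and $\tr\zeta=\tr((\one-VV^\dag)\tau)>0$.

Take as input space the symmetric subspace of $(\CC^m)^{\otimes k}$, of dimension $M$, and let $\cK:\M_M\to\M_m$ be the channel that keeps one of the $k$ factors. By Lemma~\ref{lem:JM} with a single row, $\cK(\pi_M)=\pi_m$ and $\one+k\J[\cK]=(k+1)P$ for a projection $P$. Define channels by
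\[
\cE(Z)=\gamma V\cK(Z)V^\dag+\tr(Z)\,\nu,
\qquad
\cF(Y)=V^\dag YV+\tr\big((\one-VV^\dag)Y\big)\frac\zeta{\tr\zeta}.
\]
Then $\cE(\pi_M)=\tau$ and $\cF(\tau)=\pi_m$, whence $\cF(\nu)=(1-\gamma)\pi_m$. It follows that $\cF\circ\cE=\gamma\cK+(1-\gamma)\tr(\cdot)\pi_m$, and so
\[
\J[\cF\circ\cE]=\frac{k\J[\cK]+\one}{m+k}=\frac{k+1}{m+k}P\ge0 .
\]
The state $\J[\cF\circ\cE]/M$ has marginals $\pi_M$ and $\pi_m$, and entropy $\log\frac{M(m+k)}{k+1}$. Its mutual information is
\[
\log\frac{m(k+1)}{m+k}\ge\log\frac{2K}3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
With $\cE$ and $\cF$ as in Proposition~\ref{prop:through}, data processing gives
\[
S_{1/2}(\tau)-\Delta_d\le I(\pi_M,\cF\circ\cE)\le I(\tau,\cF)\le I(\tau,\id).
\]
For the last claim, apply this to $\tau^{\otimes n}$, where $S_{1/2}(\tau)>S(\tau)$. Both entropies are additive, while $\Delta_{d^n}=O(\log n)$.
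\end{proof}

\begin{remark}[Why compression does not apply]
The channel $\cF\circ\cE$ above is the optimal measure-and-prepare channel from $k$ copies of a pure state to one~\cite{Chiribella}. Its state over time is the average of $\ket\phi\bra\phi^{\otimes(k+1)}$, so consistency is used only on separable states. When $k\ll m$, the channel transmits its input only with the small probability $\gamma$, and a typical subspace argument would discard that event. After partial transposition, however, the event changes the state by a large amount. The sensitivity of the trace norm to partial transposition is familiar from data hiding, and was exploited in Ref.~\cite{BCHW}.
\end{remark}

\section{A mutual information in time}\label{sec:exist}

In this section we construct a mutual information in time for $\psi_\LS$, and show that it meets the bound of Theorem~\ref{thm:half} up to $\Delta_d$.

Let $\alpha\in(1,\infty]$ and $1/\alpha+1/\beta=1$. For a quasi-state $X$ and a faithful state $\sigma$, put
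\[
\|X\|_{\alpha,\sigma}=\big\|\sigma^{-1/(2\beta)}X\sigma^{-1/(2\beta)}\big\|_\alpha
\qquad\text{and}\qquad
D_\alpha(X\|\sigma)=\beta\log\|X\|_{\alpha,\sigma},
\]
where $\|\cdot\|_\alpha$ is the Schatten norm. We use two known facts. First, when $X$ is a state, $D_\alpha$ is the sandwiched R\'enyi divergence, which decreases to the relative entropy $D(X\|\sigma)$ as $\alpha\downarrow1$~\cite{MDSFT,WWY}. Second, if $\Phi$ is a channel and $\Phi(\sigma)$ is faithful, then
\begin{equation}\label{eq:beigi}
\|\Phi(X)\|_{\alpha,\Phi(\sigma)}\le\|X\|_{\alpha,\sigma}\qquad\text{for all hermitian }X.
\end{equation}
This is Beigi's interpolation inequality~\cite{Beigi}. Its use for non-positive $X$, and for partial transposes in particular, is due to Wang and Wilde~\cite{WW}. Taking $\Phi=\tr$ shows that $D_\alpha(X\|\sigma)\ge0$, and taking a two-outcome measurement shows that
\begin{equation}\label{eq:test}
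\tr(TX)\le\|X\|_{\alpha,\sigma}\,\tr(T\sigma)^{1/\beta}\qquad\text{whenever }0\le T\le\one.
\end{equation}

\begin{definition}
For a bipartite quasi-state $X$, let
\[
\MI_\star(X)=\inf_{1<\alpha\le\infty}\ \inf_{\sigma_\cA,\sigma_\cB}D_\alpha(X\|\sigma_\cA\otimes\sigma_\cB),
\]
where $\sigma_\cA$ and $\sigma_\cB$ range over faithful states. For a process, let $I_\star(\rho,\cE)=\MI_\star(\psi_\LS(\rho,\cE))$.
\end{definition}

For a state $X$, the inner infimum is the doubly minimized R\'enyi mutual information~\cite{Burri}, and the outer one is the limit $\alpha\downarrow1$. If $X$ has a negative eigenvalue, then $\|X\|_1>1$ and $D_\alpha$ diverges in that limit. The infimum over $\alpha$ then selects a higher order.

We also recall the \define{Petz map} of a process $(\rho,\cE)$. If $\sigma=\cE(\rho)$ has support projection $\Pi$, it is the channel
\[
\cR(Y)=\sqrt\rho\,\cE^*\big(\sigma^{-1/2}Y\sigma^{-1/2}\big)\sqrt\rho+\tr\big((\one-\Pi)Y\big)\rho,
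\]
with inverses taken on the support. It is the Bayesian inverse for $\psi_\LS$~\cite{LS,PF}.

\begin{theorem}\label{thm:exist}
The function $I_\star$ has the following properties.
\begin{enumerate}[i.]
\item It is a mutual information in time for $\psi_\LS$.
\item $I_\star(\rho,\id)=S_{1/2}(\rho)$ for every state $\rho$.
\item For every process with $\cE:\M_d\to\M_n$,
\[
0\le I_\star(\rho,\cE)\le\min\big\{S_{1/2}(\rho),S_{1/2}(\cE(\rho))\big\}\le\log\min\{d,n\},
\]
and $I_\star(\rho,\cE)=0$ if and only if $\psi_\LS(\rho,\cE)=\rho\otimes\cE(\rho)$.
\item $I_\star(\rho,\cE)=I_\star(\cE(\rho),\cR)$, where $\cR$ is the Petz map of $(\rho,\cE)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Item i}: If $X$ is a state with marginals $X_\cA$ and $X_\cB$, then
\[
\inf_\alpha D_\alpha(X\|\sigma_\cA\otimes\sigma_\cB)=D(X\|\sigma_\cA\otimes\sigma_\cB)=\MI(X)+D(X_\cA\|\sigma_\cA)+D(X_\cB\|\sigma_\cB).
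\]
Hence $\MI_\star(X)=\MI(X)$, which is consistency.

Next, \eqref{eq:beigi} shows that a channel $\cN$ applied to one factor of $X$ cannot increase $\MI_\star(X)$. (If $\cN(\sigma_\cA)$ is not faithful, its support carries the whole range of $\cN$. Apply \eqref{eq:beigi} on that support, and then mix in a faithful state on the orthogonal complement with weight $\eta$. This raises $D_\alpha$ by $-\log(1-\eta)$, which is arbitrarily small.)

Every Kraus operator $K$ of $\cE$ satisfies $K\sqrt\rho=\Pi K\sqrt\rho$, so $\cR(\sqrt\sigma Z\sqrt\sigma)=\sqrt\rho\,\cE^*(Z)\sqrt\rho$ for all $Z$. Together with \eqref{eq:comp} this gives
\begin{equation}\label{eq:petz}
\psi_\LS(\rho,\cF\circ\cE)=(\id\otimes\cF)\big(\psi_\LS(\rho,\cE)\big)=(\cR\otimes\id)\big(\psi_\LS(\sigma,\cF)\big),
\end{equation}
and both data processing inequalities follow.

\smallskip\noindent
\underline{Item ii}: For the upper bound we may restrict to the support of $\rho$, since $\MI_\star$ does not increase under local isometric embeddings. We have $\psi_\LS(\rho,\id)=(\sqrt\rho\otimes\sqrt\rho)\,\SWAP$. Taking $\alpha=\infty$ and $\sigma_\cA=\sigma_\cB=\sqrt\rho/\tr\sqrt\rho$ gives
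\[
I_\star(\rho,\id)\le\log\big\|(\tr\sqrt\rho)^2\,\SWAP\big\|_\infty=S_{1/2}(\rho).
\]
For the lower bound, $D_\alpha(X^{\otimes r}\|\sigma^{\otimes r})=rD_\alpha(X\|\sigma)$ implies $\MI_\star(X^{\otimes r})\le r\MI_\star(X)$. By item~i and Theorem~\ref{thm:half},
\[
rI_\star(\rho,\id)\ge I_\star(\rho^{\otimes r},\id)\ge rS_{1/2}(\rho)-\Delta_{d^r}.
\]
Divide by $r$ and let $r\to\infty$.

\smallskip\noindent
\underline{Item iii}: Non-negativity was noted above. The upper bounds follow from item~ii by writing $\cE=\cE\circ\id=\id\circ\cE$. If $X=\psi_\LS(\rho,\cE)$ is the product of its marginals, then $\MI_\star(X)=\MI(X)=0$. Otherwise, apply an informationally complete measurement to each factor. The result is a probability distribution by \eqref{eq:pair}, and it is not a product. Its mutual information is therefore a positive lower bound for $\MI_\star(X)$.

\smallskip\noindent
\underline{Item iv}: Let $Y=\psi_\LS(\sigma,\id)$. Then $\psi_\LS(\sigma,\cR)=(\id\otimes\cR)(Y)$, while $\psi_\LS(\rho,\cE)=(\cR\otimes\id)(Y)$ by \eqref{eq:petz}. Both $Y$ and $\MI_\star$ are invariant under exchange of the two factors.
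\end{proof}

The next statement involves only the ordinary mutual information of density matrices. It identifies $S_{1/2}$ as the rate at which such correlations can be carried through a source.

\begin{corollary}\label{cor:rate}
For a state $\tau\in\M_d$, let $\Gamma(\tau)$ be the supremum of $\MI(\psi_\LS(\rho,\cF\circ\cE))$ over all $\rho,\cE,\cF$ with $\cE(\rho)=\tau$ and $\psi_\LS(\rho,\cF\circ\cE)\ge0$. Then
\[
S_{1/2}(\tau)-\Delta_d\le\Gamma(\tau)\le S_{1/2}(\tau),
\qquad\text{and hence}\qquad
\lim_{n\to\infty}\frac1n\Gamma(\tau^{\otimes n})=S_{1/2}(\tau).
\]
\end{corollary}

\begin{proof}
The lower bound is Proposition~\ref{prop:through}. For the upper bound, Theorem~\ref{thm:exist} gives $I_\star(\rho,\cF\circ\cE)\le I_\star(\tau,\cF)\le S_{1/2}(\tau)$.
\end{proof}

\section{Channel capacity}\label{sec:capacity}

It was proposed in Refs.~\cite{FP,FWPV} to maximize a mutual information in time over input states, and to compare the result with the standard capacities. In this section we do so for
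\[
C_\star(\cE)=\sup_\rho I_\star(\rho,\cE).
\]
A \define{code} for $n$ uses of $\cE$ consists of input states $\rho_1,\dots,\rho_L$ for $\cE^{\otimes n}$, which may be entangled across the uses, and a POVM $\Lambda_1,\dots,\Lambda_L$ on the output. Its success probability is $P_{\rm s}=\frac1L\sum_x\tr(\cE^{\otimes n}(\rho_x)\Lambda_x)$.

\begin{theorem}\label{thm:capacity}
Let $\cE$ be a channel on $\M_d$ and let $R>C_\star(\cE)$. Then there is a $\kappa<1$ such that, for all $n$, every code for $n$ uses of $\cE$ with $L\ge e^{nR}$ has
\[
P_{\rm s}\le(n+1)^{2d^2}\kappa^n .
\]
In particular, the classical capacity of $\cE$ is at most $C_\star(\cE)$.
\end{theorem}

The proof turns a code into a hypothesis test, as in Ref.~\cite{MW}, and reduces to tensor power inputs by the post-selection technique of Ref.~\cite{CKR}, as was done for quantum communication in Ref.~\cite{TWW}.

\begin{proof}
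Let $W$ range over the unit sphere of the Hilbert--Schmidt space $\M_d$, with its uniform probability measure. The elements of $\M_d^{\otimes n}$ that commute with all permutations form the symmetric subspace of that tensor power. This subspace has dimension $g\le(n+1)^{d^2}$, and the projection onto it is $g\int\ket W\bra W^{\otimes n}dW$. Comparing Choi matrices, we find that for every permutation-invariant state $\xi$ the map
\begin{equation}\label{eq:post}
g\int\Ad_{W^{\otimes n}}\,dW-\Ad_{\sqrt\xi}
\end{equation}
is completely positive. Evaluating it at $\one$ gives $\xi\le g\upsilon$, where $\upsilon=\int(WW^\dag)^{\otimes n}dW$ is a faithful permutation-invariant state.

Given a code and a permutation $s$ of the $n$ uses, let $\rho_{xs}$ and $\Lambda_{xs}$ be the permuted states and POVM elements. Set
\[
A_{xs}=\frac{\upsilon^{-1/2}\rho_{xs}\upsilon^{-1/2}}{g\,L\,n!}
\qquad\text{and}\qquad
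T=\sum_{x,s}A_{xs}\otimes\Lambda_{xs}.
\]
The average of the $\rho_{xs}$ is at most $g\upsilon$, so $\sum_{x,s}A_{xs}\le\one$ and $0\le T\le\one$. For all states $\sigma_\cA$ and $\sigma_\cB$, the bound $\sigma_\cA^{\otimes n}\le g\upsilon$ gives
\begin{equation}\label{eq:type2}
\tr\big(T(\sigma_\cA\otimes\sigma_\cB)^{\otimes n}\big)\le\frac1{L\,n!}\sum_{x,s}\tr\big(\Lambda_{xs}\sigma_\cB^{\otimes n}\big)=\frac1L\le e^{-nR}.
\end{equation}

Put $X_W=(W^\dag\otimes\one)\J[\cE](W\otimes\one)$. Using \eqref{eq:post} with $\xi=\upsilon$, and then \eqref{eq:pair}, we get
\[
\frac{P_{\rm s}}g=\sum_{x,s}\tr\Big(\cE^{\otimes n}\big(\sqrt\upsilon A_{xs}\sqrt\upsilon\big)\Lambda_{xs}\Big)\le g\int\tr\big(TX_W^{\otimes n}\big)\,dW.
\]
By \eqref{eq:test} and \eqref{eq:type2}, the integrand is at most $f(W)^n$, where
\[
f(W)=\inf_{\alpha,\sigma_\cA,\sigma_\cB}\|X_W\|_{\alpha,\sigma_\cA\otimes\sigma_\cB}\,e^{-R/\beta}.
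\]
The polar decomposition of $W$ shows that $X_W$ is a local unitary rotation of $\psi_\LS(WW^\dag,\cE)$. Hence $\MI_\star(X_W)<R$, and so $f(W)<1$ for every $W$. As an infimum of continuous functions, $f$ is upper semicontinuous, and it attains its maximum $\kappa<1$ on the sphere. Thus $P_{\rm s}\le g^2\kappa^n$.
\end{proof}

\begin{remark}[Values of the capacity]
By Theorem~\ref{thm:exist}, $C_\star(\id_{\M_d})=\log d$. If $\J[\cE]\ge0$, as happens for every entanglement-breaking channel, then $Z\mapsto\cE(Z)^T$ is a channel. The transpose of $\psi_\LS(\rho,\cE)$ is the output of that channel on a purification of $\rho$, so $C_\star(\cE)$ is exactly its entanglement-assisted capacity~\cite{BSST}. For a classical channel this is the Shannon capacity. Other strong converse bounds built from partial transposes appear in Ref.~\cite{WXD}, and we make no claim that $C_\star$ is smaller than those.
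\end{remark}

\section{Spectral entropies}\label{sec:spectral}

In this section we drop data processing. We keep only the form of the proposal in Ref.~\cite{FP}, namely a joint entropy computed from the eigenvalues of the state over time, and we ask that the resulting mutual information be non-negative.

\begin{definition}
A \define{spectral entropy} is a real-valued function $F$ on quasi-states of all sizes that depends only on the multiset of non-zero eigenvalues. It is
\begin{itemize}
\item \define{subadditive} for $\psi$ if $F(\psi(\rho,\cE))\le S(\rho)+S(\cE(\rho))$ for every process;
\item \define{stable} if $F(X\otimes\pi_N)=F(X)+\log N$ for all $X$ and $N$.
\end{itemize}
If $a_1\ge a_2\ge\cdots$ are the positive eigenvalues of a quasi-state $X$, its \define{truncated entropy} is
\[
S^\flat(X)=\min\Big\{-\sum_it_i\log a_i\ \Big|\ 0\le t_i\le a_i,\ \sum_it_i=1\Big\}.
\]
\end{definition}

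The minimum is attained by filling the largest eigenvalues first, until their total weight is $1$. It is immediate that $S^\flat$ is stable, and that it equals the von~Neumann entropy on states.

\begin{theorem}\label{thm:spectral}
Let $\psi$ be a regular state over time function, and let $F$ be a spectral entropy that is subadditive for $\psi$. Then we have the following.
\begin{enumerate}[i.]
\item $S^\flat$ is subadditive for $\psi$. If $F$ is stable, then $F\le S^\flat$.
\item If a quasi-state $X$ has a negative eigenvalue, then $F(X\otimes\tau)\ne F(X)+S(\tau)$ for some state $\tau$.
\item If $\psi=\psi_S$, then $F(\psi_S(\tau,\id))<S(\tau)$ for some state $\tau$.
\end{enumerate}
\end{theorem}

No continuity of $F$ is assumed. The main ingredient is Proposition~\ref{prop:realize}, which realizes the spectrum of $X\otimes\pi_N$ exactly by a process with small marginal entropies. It implies that for every quasi-state $X$ and every $\epsilon>0$ there is an $N$ with
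\begin{equation}\label{eq:env}
F(X\otimes\pi_N)\le S^\flat(X)+\log N+\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\underline{Item i}: The second claim follows from \eqref{eq:env}. For the first, let $X=\psi(\rho,\cE)$, and work in eigenbases of $\rho$ and $\cE(\rho)$. By covariance and Lemma~\ref{lem:schur}, the diagonal of $X$ is the probability distribution $p_{iy}=\lambda_i\bra y\cE(E_{ii})\ket y$. Its marginals are the spectra of $\rho$ and $\cE(\rho)$, so $H(p)\le S(\rho)+S(\cE(\rho))$.

Let $r$ be the first index with $a_1+\dots+a_r\ge1$. Let $\varphi(x)=x\log(x/a_r)$ for $x\ge a_r$, and $\varphi(x)=0$ otherwise. Then $S^\flat(X)=-\log a_r-\tr\varphi(X)$. Since $\varphi$ is convex on the real line,
\[
\tr\varphi(X)\ge\sum_{i,y}\varphi(p_{iy})\ge\sum_{i,y}p_{iy}\log\frac{p_{iy}}{a_r}=-H(p)-\log a_r.
\]
Hence $S^\flat(X)\le H(p)$.

\smallskip\noindent
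\underline{Item ii}: Here $a=\sum_ia_i>1$. Let $\tau_n=\frac1a\oplus(1-\frac1a)\pi_n$. The numbers $a_i/a$ are eigenvalues of $X\otimes\tau_n$ and sum to $1$, so $S^\flat(X\otimes\tau_n)$ is bounded above independently of $n$. If $F(X\otimes\tau)=F(X)+S(\tau)$ held for all $\tau$, then \eqref{eq:env} applied to $X\otimes\tau_n$ would give $F(X)+S(\tau_n)\le S^\flat(X\otimes\tau_n)$. This is impossible, as $S(\tau_n)\to\infty$.

\smallskip\noindent
\underline{Item iii}: Let
\[
\tau=\diag\big(\tfrac12,\tfrac14,\tfrac14\big)\otimes\pi_N
\qquad\text{and}\qquad
X=\diag\big(\tfrac12,\tfrac14,\tfrac14,\tfrac12,-\tfrac12\big),
\]
so that $S(\tau)=\frac32\log2+\log N$ and $S^\flat(X)=\log2$. The spectrum of $\psi_S(\tau,\id)$ consists of the eigenvalues $\tau_i$ of $\tau$ and the pairs $\pm(\tau_i+\tau_j)/2$ with $i<j$ \cite[Lemma~5.7]{FP}. For $N\ge3$, at least $N$ of these pairs are $\pm1/(2N)$. So this spectrum is that of $X\otimes\pi_N$ together with further pairs $\pm\mu_l$, where $0<\mu_l\le1/(2N)$.

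Take the process $(\rho,\cE)$ of Proposition~\ref{prop:realize} for $X$, with $\epsilon<\frac12\log2$ and $N\ge\max\{3,2/w_0\}$. One of its Kraus operators is $K=(2Nw_0)^{-1/2}\ket y\bra0$, where $\rho\ket0=w_0\ket0$. For each $l$, adjoin an input vector $\ket{e_l}$ of probability zero and an output vector $\ket{f_l}$, and put $\gamma_l=\mu_l\sqrt{8N/w_0}\le1$. Replace $K$ by $K+\sum_l\gamma_l\ket{f_l}\bra{e_l}$, and add the Kraus operators $\sqrt{1-\gamma_l^2}\ket{f_l}\bra{e_l}$. The result is again a channel, and the input and output states are unchanged.

In an eigenbasis of the input state, the symmetric bloom is $\sum_{i,j}\frac12(\lambda_i+\lambda_j)E_{ij}\otimes\cE(E_{ji})$. So the only new terms are
\[
\sum_l\mu_l\big(\ket{0,f_l}\bra{e_l,y}+\ket{e_l,y}\bra{0,f_l}\big).
\]
They are supported orthogonally to the old terms, and they contribute exactly the eigenvalues $\pm\mu_l$. The new state over time thus has the same non-zero eigenvalues as $\psi_S(\tau,\id)$, and subadditivity gives
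\[
F\big(\psi_S(\tau,\id)\big)\le\log2+\log N+\epsilon<S(\tau).\qedhere
\]
\end{proof}

\begin{remark}
By item~ii, the von~Neumann entropy has no spectral extension to quasi-states that is both additive over tensor products and subadditive for some regular $\psi$. The axioms of Ref.~\cite{FY} lead to the additive functional \eqref{eq:FP}, so they cannot be combined with subadditivity in all dimensions. Our processes have large inputs, so there is no conflict with the qubit theorem of that paper.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that a mutual information in time, in the sense of Definition~\ref{def:MI}, exists, and that it imposes two choices. A regular state over time function must be that of Leifer and Spekkens up to a local unitary. The information carried by noiseless evolution must be, per copy, at least the R\'enyi entropy of order $1/2$. The function $I_\star$ makes these choices, and it has the non-negativity, the dimension bound, the Bayesian symmetry and the link to channel capacity that were sought in Ref.~\cite{FP}. Theorem~\ref{thm:spectral} shows that, for pseudo-density matrices and spectral entropies, weakening data processing to non-negativity does not restore the von~Neumann normalization.

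We have not shown that $I_\star$ is unique, and we do not claim that it is additive over products of different processes. It is open whether some mutual information in time for $\psi_\LS$ is fully additive. Corollary~\ref{cor:rate} raises a second question. For a noisy process, at what rate can local channels turn many copies of its state over time into the mutual information of a positive state? This rate is at most $I_\star$, with equality for noiseless processes and for positive states over time, but we do not know it in general. Finally, our axioms concern two times, and it would be interesting to know whether a non-negative conditional mutual information exists for three.

\appendix
\section{Some technical results}\label{app}

This appendix constructs the channels used in Sections~\ref{sec:half} and~\ref{sec:spectral}. We need one fact about symmetric groups~\cite{OV}. An irreducible representation of $\mathfrak S_{k+1}$ restricts to the direct sum of the representations of $\mathfrak S_k$ obtained by removing one box from its Young diagram. On each summand, the Jucys--Murphy element $\sum_{i\le k}(i\ \,k{+}1)$ acts as the content (column minus row) of the removed box.

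\begin{lemma}\label{lem:JM}
Let $k=pq$ with $q\le m$, and let $\mathcal H\subseteq(\CC^m)^{\otimes k}$ be the isotypic component of $\mathfrak S_k$ for the diagram with $q$ rows of length $p$. Let $M=\dim\mathcal H$, and let $\cK:\M_M\to\M_m$ be the channel that keeps one uniformly random tensor factor. Then $\cK(\pi_M)=\pi_m$, and every eigenvalue of $k\J[\cK]$ is $p$ or $-q$.
\end{lemma}

\begin{proof}
By Schur--Weyl duality, $\mathcal H$ is non-zero and invariant under every $U^{\otimes k}$. So $\cK(\pi_M)$ commutes with all unitaries and equals $\pi_m$. The operator $k\cK^*(A)$ is the restriction to $\mathcal H$ of the sum of the copies of $A$ on the $k$ factors. Therefore $k\J[\cK]$ is the restriction of $\sum_{i\le k}\SWAP_{i,k+1}$ to $\mathcal H\otimes\CC^m$. Only two boxes can be added to the rectangle, and their contents are $p$ and $-q$.
\end{proof}

\begin{lemma}\label{lem:gadget}
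For all $a,b,\delta>0$ there are a channel $\cG:\M_M\to\M_m$ with $\cG(\pi_M)=\pi_m$ and a number $x\in(0,\delta)$ such that every eigenvalue of $mx\J[\cG]$ is $a$ or $-b$.
\end{lemma}

\begin{proof}
Take $q$ large, $p=\lfloor qa/b\rfloor\ge1$ and $m=k=pq$ in Lemma~\ref{lem:JM}. Put $s=(qa-pb)/(a+b)\in[0,1)$ and $\cG=\big(\cK+s\tr(\cdot)\pi_m\big)/(1+s)$. The eigenvalues of $m(1+s)\J[\cG]=k\J[\cK]+s\one$ are
\[
p+s=\frac{p+q}{a+b}\,a\qquad\text{and}\qquad s-q=-\frac{p+q}{a+b}\,b.
\]
So we may take $x=(1+s)(a+b)/(p+q)$, which tends to $0$ as $q\to\infty$.
\end{proof}

\begin{proposition}\label{prop:realize}
Let $X$ be a quasi-state with largest eigenvalue $a_1$, and let $\epsilon>0$. Then there are $w_0>0$ and $N_0$ such that for every multiple $N$ of $N_0$ there is a process $(\rho,\cE)$ with the following properties.
\begin{enumerate}[i.]
\item The matrices $\rho\otimes\one$ and $\J[\cE]$ commute, and their product has the same non-zero eigenvalues as $X\otimes\pi_N$, with multiplicity.
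\item $S(\rho)+S(\cE(\rho))\le S^\flat(X)+\log N+\epsilon$.
\item Some Kraus representation of $\cE$ contains $\sqrt{a_1/(Nw_0)}\,\ket y\bra0$, where $\ket y$ and $\ket0$ are unit vectors and $\rho\ket0=w_0\ket0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $X\ge0$, prepare $X\otimes\pi_N$ from a one-dimensional input. Otherwise, list the positive eigenvalues $a_i$ and the negative eigenvalues $-b_j$ of $X$ with multiplicity, and put $b=\sum_jb_j=\sum_ia_i-1>0$. Choose positive rationals $\theta_i$ with $\sum_i\theta_i=1$ such that the numbers $t_i=a_i-\theta_ib$ are positive and
\[
-\sum_it_i\log a_i<S^\flat(X)+\epsilon.
\]
This is possible because the polytope defining $S^\flat(X)$ contains the strictly feasible point $t_i=a_i/(1+b)$, so that strictly feasible points with rational $\theta$ are dense in it.

Let $0<\delta<\min_ia_i$. For each pair $(i,j)$, take $\cG_{ij}$, $M_{ij}$, $m_{ij}$ and $x_{ij}$ from Lemma~\ref{lem:gadget} for $a_i$, $b_j$ and $\delta$. Let $n_{ij}^+$ and $n^-_{ij}$ be the multiplicities of $a_i$ and $-b_j$ in $m_{ij}x_{ij}\J[\cG_{ij}]$. The mean eigenvalue of this matrix is $x_{ij}$, so
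\[
\frac{n_{ij}^+}{M_{ij}m_{ij}}=\frac{b_j+x_{ij}}{a_i+b_j}
\qquad\text{and}\qquad
\frac{n_{ij}^-}{M_{ij}m_{ij}}=\frac{a_i-x_{ij}}{a_i+b_j}.
\]
Choose $N_0$ so that every $L_{ij}=\theta_iN/n_{ij}^-$ is an integer when $N_0$ divides $N$. Then $\sum_iL_{ij}n_{ij}^-=N$ for each $j$. Put
\[
r_i=N-\sum_jL_{ij}n_{ij}^+,\qquad
t_i'=\frac{r_ia_i}N,\qquad
w_{ij}=\frac{L_{ij}M_{ij}m_{ij}x_{ij}}N=\theta_ix_{ij}\frac{a_i+b_j}{a_i-x_{ij}}.
\]
The numbers $t_i'$ and $w_{ij}$ do not depend on $N$. As $\delta\to0$ we have $t_i'\to t_i>0$ and $w_{ij}=O(x_{ij})$. In particular, the integers $r_i$ are positive for small $\delta$. Let $w_0=\sum_it_i'$. Since $Nw_{ij}=L_{ij}(n^+_{ij}a_i-n^-_{ij}b_j)$, we have $w_0+\sum_{i,j}w_{ij}=\tr X=1$.

On the input space $\CC\oplus\bigoplus_{i,j}\CC^{M_{ij}}$, take $\rho=w_0\oplus\bigoplus_{i,j}w_{ij}\pi_{M_{ij}}$. The channel $\cE$ first measures the summand. On the summand $\CC$ it prepares a state with eigenvalues $a_i/(Nw_0)$, of multiplicities $r_i$. On the summand $(i,j)$ it applies $\cG_{ij}$ and appends $\pi_{L_{ij}}$. The outputs of different summands are placed in orthogonal subspaces. Item~iii holds by construction.

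The matrix $\J[\cE]$ is block diagonal and $\rho$ is scalar on each block, so they commute. The first block of their product contains $a_i/N$ with multiplicity $r_i$. Up to zeros, the block $(i,j)$ is $\frac1Nm_{ij}x_{ij}\J[\cG_{ij}]\otimes\one_{L_{ij}}$. In total, each $a_i/N$ and each $-b_j/N$ occurs $N$ times, which proves item~i.

Finally, let $H(w)$ be the Shannon entropy of the weights $w_0$ and $w_{ij}$. Then
\begin{align*}
S(\rho)+S(\cE(\rho))&=H(w)+\sum_{i,j}w_{ij}\log M_{ij}+\sum_it_i'\log\frac N{a_i}+\sum_{i,j}w_{ij}\log\frac{m_{ij}L_{ij}}{w_{ij}}\\
&=\log N-\sum_it_i'\log a_i+H(w)-\sum_{i,j}w_{ij}\log x_{ij}.
\end{align*}
The last two terms tend to $0$ with $\delta$, and $t_i'\to t_i$. So item~ii holds once $\delta$ is small enough.
\end{proof}

\end{document}
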